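# Beyond On-Off Fading, the Optimal Powers of Hard-Deadline Users That Fill a Slot Have No Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a time-division downlink with Shannon rates in which real-time (RT) packets must be delivered within one slot. For on-off fading, Ewaisha and Tepedelenlioğlu expressed the optimal powers through the exponential and Lambert $W$ functions. Their extensions to general fading require a numerical search for a multiplier when the RT users fill the slot. We prove that this search has no closed-form replacement.

Suppose the scheduled users fill the slot, have $K\ge2$ distinct nonzero gains, and are not limited by peak power. Regard the optimal powers as functions of the packet length or of the gains. Then no finite combination of the following produces them: algebraic operations, solutions of linear differential systems, solutions of rational first-order systems in fewer than $K$ unknowns (which include $W$), and arbitrary smooth functions of fewer than $\nu$ arguments. Here $\nu\le 2K-1$ counts the independent loads and gain ratios. The bounds $K$ and $\nu$ are both sharp. The result persists when exact solutions for other, inequivalent schedules are supplied for free. It concerns exact expressions and does not limit numerical approximation.

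## I. Introduction

Closed-form power policies are valued in wireless scheduling because the base station must solve a new optimization problem in every slot, often once for each candidate set of users. In [1], Ewaisha and Tepedelenlioğlu find such a policy for a downlink with on-off fading that serves RT and non-real-time (NRT) users. It has two branches. If time is left for an NRT user, the RT powers are given by the Lambert function. If the RT users fill the slot, the powers are given by an exponential, and the scheduling thresholds are differences of exponentials.

The same authors treat continuous fading in [2] and [3]. The first branch carries over. In the second branch, the Lambert expression contains a multiplier that is defined only implicitly [2, Theorem 4], and Algorithm 1 of [3] searches for it separately for every candidate set. Minimum-energy time sharing among unequal users is likewise handled by iteration in [4] and through an implicit optimality condition in [5]. These works leave open whether a better derivation, perhaps with another special function, would make the solution explicit. We know of no earlier impossibility result for this problem.

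There is a long mathematical literature on questions of this type. Rosenlicht [6] showed that certain transcendental equations have no Liouvillian solution, and [7] applies his result to $W$. Such statements do not suffice here, because $W$ is an accepted ingredient of a closed form. Ostrowski [8] gave a Dirichlet series in two variables that cannot be built from algebraic functions and analytic functions of one variable. His argument needs a function that satisfies no algebraic differential equation, whereas the optimal powers do satisfy such equations.

The closest methods are those of Ax [9], Kirby [10], and Jaoui and Kirby [11]. The last of these studies when solutions of differential equations, including linear ones, can be defined implicitly by exponential equations. Our induction over a tower of fields follows the irreducibility proofs for the first Painlevé equation [12], [13].

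For slot-filling schedules with $K\ge 2$ gain levels and a slack peak constraint, we prove the following.

- The optimal powers have no closed form in a class that contains $W$ and all solutions of linear differential systems. Two users with any two different nonzero gains already give an example. Thus a single nonzero gain level is the exact limit of the closed form in [1].
- We determine what must be added to this class. A rational first-order differential system needs exactly $K$ unknowns. A new smooth special function needs exactly $\nu$ arguments, where $\nu=2K-1$ if all loads and gains vary.
- When the users' gains are independent variables, the solution for one candidate set cannot be expressed in closed form even through the solutions for all the others. The scheduling thresholds have no closed form either.

Section II recalls the model, and Section III defines closed forms. Section IV proves the lower bound and its sharpness. Section V applies it to the scheduler, and Section VI concludes.

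## II. System Model

### A. Service Model

Consider one slot of length $T$ and a nonempty set $S$ of scheduled RT users. User $i$ has gain $\gamma_i>0$ and a packet of $L_i$ nats. In [1], all $L_i$ equal $L$ and all nonzero gains equal one. At power $P_i$ the rate is $R_i=\log(1+P_i\gamma_i)$, so the packet takes $\mu_i=L_i/R_i$ seconds. The per-slot problem of [1]–[3] is

$$
\begin{aligned}
\text{maximize}\quad&\sum_{i\in S}Y_i-\frac XT\sum_{i\in S}P_i\mu_i+\Psi\Big(T-\sum_{i\in S}\mu_i\Big)\\
\text{subject to}\quad&\sum_{i\in S}\mu_i\le T,\qquad P_i\le P_{\max}.
\end{aligned}\tag{1}
$$

Here $Y_i\ge0$ and $X>0$ are virtual queues, and $\Psi\ge0$ is the best NRT reward per second. We consider inputs for which the peak constraint is slack.

### B. The Slot-Filling Branch

Let $h(R)=(R-1)e^R+1$. Since $h(0)=0$ and $h'(R)=Re^R$, this is an increasing bijection of $(0,\infty)$. Its inverse is the analytic function
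$$\rho(y)=1+W_0\big((y-1)/e\big).$$

The energy $\mu_i(e^{L_i/\mu_i}-1)/\gamma_i$ is strictly convex in $\mu_i$, with derivative $-h(R_i)/\gamma_i$. Hence the solution of (1) is
$$R_i=\rho\big(\gamma_i\max\{T\Psi/X,\phi\}\big),$$
where $\phi$ is defined by $\sum_iL_i/\rho(\gamma_i\phi)=T$. If $T\Psi/X\ge\phi$, this is the explicit Lambert policy.

We study the other branch, in which the RT users fill the slot. It occurs on a nonempty open set of inputs: take packets short enough that the peak constraint is slack, and then take $\Psi$ small.

Users with equal gains receive equal rates, so we group them. Let $g_1,\dots,g_K$ be the distinct gains in $S$. Let the *load* $\ell_j$ be the sum of $L_i/T$ over the users with gain $g_j$. Indexing rates and powers by level from now on, and writing $z_j=e^{R_j}$, we have

$$
(R_j-1)z_j+1=g_j\phi\quad(1\le j\le K),\qquad \sum_{j=1}^K\frac{\ell_j}{R_j}=1.\tag{2}
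$$

The time fractions, the powers and the minimum average power over the slot are

$$
t_j=\frac{\ell_j}{R_j},\qquad P_j=\frac{z_j-1}{g_j},\qquad E=\sum_{j=1}^Kt_jP_j.\tag{3}
$$

For $K=1$ this gives $P_1=(e^{\ell_1}-1)/g_1$, which is the formula of [1, Theorem 1].

## III. Problem Formulation

Let $x=(x_1,\dots,x_n)$ list the inputs that are treated as variables. They may include $T$ and the queue lengths. They range over a nonempty open set $U\subset\mathbb R^n$, which may be arbitrarily small. Write $\partial_i=\partial/\partial x_i$.

**Definition 1.** An *instance* consists of real rational functions $\ell_1,\dots,\ell_K,g_1,\dots,g_K$ of $x$ that are finite and positive on $U$. The $g_j$ must be pairwise distinct functions, and at least one of the following conditions must hold.

**Condition 1** (variable packet length). For some coordinate, say $x_1$, the functions $\ell_j/x_1$ and $g_j$ do not depend on $x_1$.

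**Condition 2** (variable gains). The $g_j$ are $K$ of the coordinates, and the loads do not depend on these coordinates.

The *parameters* of an instance are $\ell_1,\dots,\ell_K,g_2/g_1,\dots,g_K/g_1$. They determine the rates. The *dimension* $\nu$ is the rank of their Jacobian over $\mathbb R(x)$. For $K\ge2$, either condition gives $\nu\ge1$. The main cases are as follows.

| What varies | $\nu$ |
|---|---|
| The common packet length only | $1$ |
| The gains only | $K-1$ |
| The gains and the common packet length | $K$ |
| The gains and each load separately | $2K-1$ |

Two instances are *equivalent* if they have the same $K$ and, after relabeling the levels, the same parameters.

**Definition 2.** A *formula* for an instance is a finite list of $C^\infty$ functions $U\to\mathbb C$, called *quantities*. It starts from the coordinates and any constants, and grows by the following steps in any order.

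- **S1 (algebra).** Append a sum, product or partial derivative of earlier quantities, the reciprocal of a nowhere vanishing one, or a root of a monic polynomial whose coefficients are earlier quantities.
- **S2 (linear systems).** Append a vector $y$ of any length satisfying $\partial_iy=A_iy$ for all $i$, where the entries of the matrices $A_i$ are earlier quantities.
- **S3 (nonlinear systems).** Append $y_1,\dots,y_p$, with $p<K$, such that every $\partial_iy_k$ is a rational expression in $y$ and earlier quantities, with a nowhere vanishing denominator.
- **S4 (arbitrary special functions).** Append $f(u_1,\dots,u_p)$, where $p<\nu$ and the $u_k$ are earlier quantities. Here $f$ is any $C^\infty$ function on an open subset of $\mathbb R^p$, or any holomorphic function on an open subset of $\mathbb C^p$.
- **S5 (other schedules).** Append the optimal rates of any instance on $U$ that is not equivalent to the given one.

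Step S2 provides exponentials, logarithms and indefinite integrals, since one entry of $y$ may be the constant $1$. Away from singularities, it also provides Bessel functions and classical hypergeometric functions of one or several arguments, with fixed parameters. For $K\ge2$, step S3 provides $w=W_0(u)$ wherever $u\neq0$ and $w\ne-1$, because $\partial_iw=w\,\partial_iu/(u(1+w))$.

We ask whether a formula can contain any of $\phi$, $R_j$, $t_j$, $P_j$ or $E$. We first record the analytic facts that we need.

**Lemma 1.** Consider an instance with $K\ge2$.

(a) The functions $\phi,R_j,z_j$ are analytic on $U$, and their partial derivatives are rational in $x,R,z$.

(b) Near a point $x^0$ where the gains are distinct, $a\cdot R=\sum_ja_jR_j$ is nonconstant for every nonzero $a\in\mathbb C^K$.

*Proof.* (a) As a function of $\phi$, the sum $\sum_j\ell_j/\rho(g_j\phi)$ decreases from $\infty$ to $0$ with negative derivative. The implicit function theorem gives analyticity. Differentiating (2) gives

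$$
\partial_iR_j=\frac{\phi\,\partial_ig_j+g_j\,\partial_i\phi}{R_jz_j},\qquad
\partial_i\phi\sum_j\frac{\ell_jg_j}{R_j^3z_j}=\sum_j\Big(\frac{\partial_i\ell_j}{R_j}-\frac{\phi\,\ell_j\,\partial_ig_j}{R_j^3z_j}\Big).\tag{4}
$$

The coefficient of $\partial_i\phi$ is positive, which proves the rest of (a).

(b) Suppose $a\cdot R$ is constant near $x^0$.

Under Condition 1, vary $x_1$ alone. Then $\phi$ covers an interval while the gains stay fixed. By analyticity, $\sum_ja_j\rho(g_j\phi)$ is constant for all $\phi>0$. Since $h(R)=R^2/2+O(R^3)$, there is a convergent expansion $\rho(y)=\sum_{k\ge1}c_ky^{k/2}$ for small $y>0$. Infinitely many $c_k$ are nonzero. Otherwise $\rho$ would be a nonconstant polynomial in $\sqrt y$, although $\rho(y)\le\max\{2,\log y\}$. Hence $\sum_ja_jg_j^{k/2}=0$ for infinitely many $k$. If $a\neq0$, the largest gain with $a_j\ne0$ dominates this sum for large $k$. Thus $a=0$.

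Under Condition 2, vary the gains alone. Every vector $R$ near $R(x^0)$ with $\sum_j\ell_j/R_j=1$ is attained, by taking $g_j=h(R_j)/\phi(x^0)$. So the rational function $\sum_ja_j\ell_j/t_j$ is constant on the hyperplane $\sum_jt_j=1$. Letting one $t_j$ tend to zero while the others stay away from zero gives $a_j=0$. ∎

## IV. Nonexistence of a Closed Form

Throughout this section $K\ge2$. The equations (2) become polynomial if we forget that $z_j=e^{R_j}$, and they then leave $K$ degrees of freedom. We show that no step of a formula removes any of them.

### A. Algebraic Setting

Fix a point $x^0\in U$ at which the gains within each instance under discussion are distinct. Replace every smooth function by its Taylor series at $x^0$. This respects sums, products and derivatives. Let $M$ be an algebraic closure of the fraction field of $\mathbb C[[x-x^0]]$. The $\partial_i$ extend uniquely to $M$, and their common kernel is $\mathbb C$.

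A bar denotes algebraic closure in $M$. If a derivation of $M$ preserves a subfield, it also preserves the algebraic closure of that subfield. Call a subfield of $M$ *admissible* if it is algebraically closed, contains $\mathbb C(x)$, and is preserved by every $\partial_i$. The smallest admissible field is $F_0=\overline{\mathbb C(x)}$.

For fields $B\subset H$ of characteristic zero, let $\Omega_{H/B}$ be the $H$-vector space of Kähler differentials. We use three standard facts, found in [9] and [14].

- **(F1)** The span of $du_1,\dots,du_p$ has dimension $\operatorname{trdeg}_BB(u_1,\dots,u_p)$. In particular, $du=0$ exactly when $u$ is algebraic over $B$.
- **(F2)** A derivation $D$ of $H$ that preserves $B$ induces an additive map $\mathcal L_D$ on $\Omega_{H/B}$ with $\mathcal L_D(u\,dv)=(Du)\,dv+u\,d(Dv)$.
- **(F3)** Let $c_1,\dots,c_p\in B$ be linearly independent over $\mathbb Q$, let $u_k\in H\setminus\{0\}$, and let $v\in H$. If $\sum_kc_k\,du_k/u_k=dv$, then $v$ and all the $u_k$ are algebraic over $B$ [14, Proposition 4].

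For an integer vector $m$, write $z^m=\prod_jz_j^{m_j}$. Every nonzero complex vector $a$ can be written as

$$
a=\sum_kc_km_k,\tag{5}
$$

where the $m_k$ are nonzero integer vectors and the $c_k$ are linearly independent over $\mathbb Q$. To see this, take a basis of the additive group generated by the entries of $a$.

The next lemma is Ax's argument [9], in the form we need.

**Lemma 2.** Let $F$ be admissible. Let $R_j\in M$ and $z_j\in M\setminus\{0\}$, for $1\le j\le p$, be any elements with $\partial_iz_j=z_j\partial_iR_j$ for all $i$. Put
$$\omega_j=dz_j/z_j-dR_j\in\Omega_{M/F}.$$
Then the space of relations $\{a\in M^p:\sum_ja_j\omega_j=0\}$ has a basis in $\mathbb C^p$. For a nonzero relation $a\in\mathbb C^p$ written as in (5), the elements $a\cdot R$ and $z^{m_k}$ all lie in $F$.

*Proof.* We have $\mathcal L_{\partial_i}\omega_j=d(\partial_iz_j/z_j-\partial_iR_j)=0$. So the relation space is preserved by entrywise differentiation. Take its basis in reduced row echelon form. A derivative of a basis vector is a relation that vanishes at every pivot, and is therefore zero. Thus the basis is constant. A constant relation reads $\sum_kc_k\,d(z^{m_k})/z^{m_k}=d(a\cdot R)$, and (F3) applies. ∎

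### B. Free Fields

We return to the solution of (2). By Lemma 1(b), $R_j\ne1$ in $M$. Hence $z_j=(g_j\phi-1)/(R_j-1)$, and for every admissible $F$,
$$F(R,z)=F(t_1,\dots,t_{K-1},\phi).$$

**Definition 3.** An admissible field $F$ is *free* for the instance if $t_1,\dots,t_{K-1},\phi$ are algebraically independent over $F$. Equivalently, $\operatorname{trdeg}_FF(R,z)=K$.

A free field has the following properties.

**(P1)** Each $R_j$ is transcendental over $F$. The elements $1/R_j$ are linearly independent over $F$, and so are the elements $1/R_j^2$. Indeed, substitute $t_K=1-\sum_{j<K}t_j$ into a relation $\sum_jb_jt_j^e=0$ with $e\in\{1,2\}$. The constant term gives $b_K=0$, and then all the $b_j$ vanish.

**(P2)** The element $\phi$ is transcendental over $F(R)$. By (F1), the only linear relation among $dR_1,\dots,dR_K,d\phi$ in $\Omega_{M/F}$, up to scale, is $\sum_j\ell_j\,dR_j/R_j^2=0$.

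**(P3)** For a nonzero integer vector $m$, the form $d(z^m)$ is outside the span of the $dR_j$. This follows from

$$
\frac{dz_j}{z_j}=\frac{d\phi}{\phi-1/g_j}-\frac{dR_j}{R_j-1},\tag{6}
$$

because $\sum_jm_j/(\phi-1/g_j)\ne0$ when the gains are distinct.

**Lemma 3.** The field $F_0$ is free.

*Proof.* Otherwise $\omega_1,\dots,\omega_K$ are dependent in $\Omega_{M/F_0}$, by (F1). Lemma 2 then gives a nonzero $a=\sum_kc_km_k$ with $a\cdot R\in F_0$ and $z^{m_k}\in F_0$. In $\Omega_{F_0/\mathbb C}$ we have $du=\sum_i\partial_iu\,dx_i$ for every $u$. So $\sum_kc_k\,d(z^{m_k})/z^{m_k}=d(a\cdot R)$ holds in that space too. By (F3), $a\cdot R\in\mathbb C$, contrary to Lemma 1(b). ∎

**Lemma 4.** An admissible field $F$ either is free or contains all the $R_j$ and $z_j$.

*Proof.* Suppose $F$ is not free. Let $a_1,\dots,a_s\in\mathbb C^K$ be a basis of the relations among the $\omega_j$ in $\Omega_{M/F}$. By (F1),

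$$
\operatorname{trdeg}_FF(R,z)\ge K-s.\tag{7}
$$

Hence $s\ge1$. If $s=K$, every $\omega_j$ is zero, and (F3) gives $R_j,z_j\in F$.

Suppose $s<K$. By Lemma 2 there is a nonzero integer vector $m$ such that
$$G=F_0(a_1\cdot R,\dots,a_s\cdot R,z^m)\subset F\cap F_0(R,z).$$
We claim that $\operatorname{trdeg}_{F_0}G=s+1$. To check this we work in $\Omega_{M/F_0}$, where (P1)–(P3) hold by Lemma 3.

If the forms $d(a_k\cdot R)$ were dependent, (P2) would put the vector $(\ell_j/R_j^2)_j$ in the $M$-span of the $a_k$. Choose a nonzero $b\in\mathbb C^K$ with $b\cdot a_k=0$ for all $k$. Then $\sum_jb_j\ell_j/R_j^2=0$, contrary to (P1). So these $s$ forms are independent. By (P3), $d(z^m)$ is independent of them, which proves the claim.

Consequently,
$$\operatorname{trdeg}_FF(R,z)\le\operatorname{trdeg}_GF_0(R,z)=K-s-1,$$
which contradicts (7). ∎

Lemma 4 rules out gradual progress: a step that creates any new algebraic relation among the $R_j$ and $z_j$ determines all of them. The dimension count is of the kind used for rotund varieties in [10].

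### C. Linear Systems and Special Functions

A function of few arguments is constant along every direction that fixes those arguments. Along such a direction it solves the linear equation $Dy=0$. This lets us treat S2 and S4 together.

The following lemma is close in spirit to the results on linear equations in [11]. We give a direct proof with the Taylor morphism, a standard tool of differential Galois theory.

**Lemma 5.** Let $F$ be admissible, and let $D$ be a derivation of $M$ that preserves $F$. Let $y\in M^p$ satisfy $Dy=Ay$ for a matrix $A$ over $F$. If $r$ and $\zeta\ne0$ are algebraic over $F(y)$ and $D\zeta=\zeta\,Dr$, then $Dr\in F$.

*Proof.* The field $H=\overline{F(y)}$ is preserved by $D$. Define an injective ring homomorphism
$$\tau:H\to H[[\sigma]],\qquad \tau(u)=\sum_{k\ge0}\frac{D^ku}{k!}\sigma^k.$$
Let $B=F((\sigma))\subset H((\sigma))$. Then $\tau(F)\subset B$. Each $D^ky$ is a matrix over $F$ times $y$, so the entries of $\tau(y)$ lie in $B(y)$. Therefore $\tau(r)$ and $\tau(\zeta)$ are algebraic over $B(y)$. So are
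$$w=\tau(r)-r,\qquad v=\tau(\zeta)/\zeta.$$
These series satisfy $\partial_\sigma v=v\,\partial_\sigma w$, with constant terms $v(0)=1$ and $w(0)=0$. Hence $v=\exp(w)$ as formal series.

Choose a transcendence basis $e_1,\dots,e_q$ of $H$ over $F$. Extend the derivations $\delta_k=\partial/\partial e_k$ of $H$ coefficientwise to $H((\sigma))$. They vanish on $B$, and $\delta_kv=v\,\delta_kw$.

The field $H^*=B(e_1,\dots,e_q,w,v)$ is algebraic over $B(e_1,\dots,e_q)$. So the $de_k$ span $\Omega_{H^*/B}$, and applying the $\delta_k$ shows that $du=\sum_k\delta_ku\,de_k$ for $u\in H^*$. It follows that $dv/v=dw$. By (F3), $w$ is algebraic over $B$, and so $\delta_kw=0$ for every $k$.

The coefficient of $\sigma$ in $w$ is $Dr$. Thus every $\delta_k$ annihilates $Dr$. This makes $Dr$ algebraic over $F$, and hence $Dr\in F$. ∎

**Lemma 6.** Let $F$ be free, and let $D=\sum_i\beta_i\partial_i$ with $\beta_i\in F$. If $DR_j\in F$ for all $j$, then $D$ annihilates every parameter of the instance.

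*Proof.* Put $v_j=R_j\,DR_j/(R_j-1)\in F(R)$. Apply $D$ to the first equations of (2) and divide by $g_j\phi$. For every $j$ this gives
$$\frac{D\phi}{\phi}=\Big(v_j-\frac{Dg_j}{g_j}\Big)-\frac{v_j}{g_j}\cdot\frac1\phi.$$
Since $\phi$ is transcendental over $F(R)$, we may compare coefficients of the right-hand sides for different $j$. So $\kappa=v_j/g_j$ does not depend on $j$, and neither does $\kappa g_j-Dg_j/g_j$. Because $g_1\ne g_2$, it follows that $\kappa\in F$.

Thus $v_j\in F$. But $DR_j\in F$ and $R_j/(R_j-1)\notin F$, so $DR_j=0$. Then $\kappa=0$ and $Dg_j/g_j$ does not depend on $j$, which means $D(g_j/g_1)=0$. Finally, the last equation of (2) gives $\sum_j(D\ell_j)/R_j=0$. By (P1), every $D\ell_j$ is zero. ∎

Lemmas 5 and 6 show that a linear system along $D$ can determine the solution only if $D$ leaves every parameter unchanged.

### D. Solutions for Other Schedules

**Lemma 7.** Let $F$ be free for two instances with $K,K'\ge2$ levels, and mark the second instance by primes. If all $R'_j$ and $z'_j$ are algebraic over $F(R,z)$, the instances are equivalent.

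*Proof.* Comparing transcendence degrees gives $K'\le K$. By Lemma 2 and (P3), the forms $\omega_1,\dots,\omega_K$ are independent in $\Omega_{M/F}$. They are therefore a basis of the span of the differentials of $\overline{F(R,z)}$, and we can write $\omega'_j=\sum_iA_{ji}\omega_i$. Apply Lemma 2 to the $K+1$ forms in this relation. It shows that $A_{ji}\in\mathbb C$ and that, for some $f_j\in F$,

$$
R'_j=\sum_iA_{ji}R_i+f_j,\qquad \frac{dz'_j}{z'_j}=\sum_iA_{ji}\frac{dz_i}{z_i}.\tag{8}
$$

No row of $A$ is zero, since $R'_j\notin F$.

We first show that $A$ is diagonal after relabeling. Consider the polynomial
$$Q(\xi)=\xi_1\cdots\xi_K\Big(1-\sum_i\frac{\ell_i}{\xi_i}\Big).$$
It has degree one in $\xi_K$. Its constant coefficient is $-\ell_K\xi_1\cdots\xi_{K-1}$, and no $\xi_i$ divides its other coefficient. Hence $Q$ is irreducible. Since $Q(R)=0$ and $\operatorname{trdeg}_FF(R)=K-1$, it divides every polynomial over $F$ that vanishes at $R$.

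Let $Q'$ be the corresponding polynomial of the second instance. Then $Q'(A\xi+f)$ vanishes at $R$. It has degree $K'\le K$, with leading form $\prod_j(A\xi)_j$. So $K'=K$, and this leading form is a multiple of $\xi_1\cdots\xi_K$. By unique factorization, we can relabel so that $A$ is diagonal with nonzero entries $a_j$.

Now insert (6), for both instances, into (8). For every $j$ we get

$$
d\phi'=a_j\Big(\phi'-\frac1{g'_j}\Big)\left[\frac{d\phi}{\phi-1/g_j}+\Big(\frac1{R'_j-1}-\frac1{R_j-1}\Big)dR_j\right].\tag{9}
$$

By (P2), the coefficients of $d\phi$ for $j=1$ and $j=2$ agree:
$$\frac{a_1(\phi'-1/g'_1)}{\phi-1/g_1}=\frac{a_2(\phi'-1/g'_2)}{\phi-1/g_2}.$$
This is a linear equation for $\phi'$, and its leading coefficient is nonzero because $g_1\ne g_2$. Hence $\phi'\in F(\phi)$, and $d\phi'$ is a multiple of $d\phi$. The forms $d\phi$ and $dR_j$ are independent, so (9) forces $R'_j=R_j$.

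The two time constraints now give $\sum_j(\ell'_j-\ell_j)/R_j=0$, so $\ell'_j=\ell_j$ by (P1). The rates are analytic, so they agree as functions near $x^0$. There we have $g'_j\phi'=h(R_j)=g_j\phi$, and so the gain ratios agree as well. ∎

### E. The Lower Bound and Its Sharpness

**Theorem 1.** Consider an instance with $K\ge2$. Every quantity of every formula for it differs from each of $\phi$, $R_j$, $t_j$, $P_j$ and $E$ at almost every point of $U$.

*Proof.* Fix a formula. It involves finitely many instances, so almost every point of $U$ can serve as $x^0$. We show by induction that the quantities produced so far lie in a free field. Lemma 3 starts the induction.

Let $F$ be the current free field. For each step we construct an admissible field $F^+\supset F$ that contains the new quantities. By Lemma 4, it is enough to show that $F^+$ cannot contain all the $R_j$ and $z_j$.

*Step S1.* Take $F^+=F$.

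*Step S2.* Take $F^+=\overline{F(y)}$. If it contained all the $R_j$ and $z_j$, Lemmas 5 and 6 would show that every $\partial_i$ annihilates every parameter. This contradicts $\nu\ge1$.

*Step S3.* Take $F^+=\overline{F(y)}$. Its transcendence degree over $F$ is less than $K$, while that of $F(R,z)$ is $K$.

*Step S4.* For each multi-index $\alpha$, let $y_\alpha$ be the Taylor series of $(\partial^\alpha f)(u_1,\dots,u_p)$. Let $F^+$ be the algebraic closure of the field generated over $F$ by all the $y_\alpha$. It is admissible by the chain rule.

The gradients of the $u_k$ span a subspace of $F^n$ of dimension at most $p$. The gradients of the parameters span a subspace of dimension $\nu>p$. So there is $D=\sum_i\beta_i\partial_i$, with $\beta_i\in F$, that annihilates all the $u_k$ but not all the parameters. By the chain rule, $Dy_\alpha=0$ for every $\alpha$.

Suppose $F^+$ contained all the $R_j$ and $z_j$. They would be algebraic over $F$ and finitely many $y_\alpha$. Lemma 5, with $A=0$, would give $DR_j\in F$ for all $j$. Lemma 6 then contradicts the choice of $D$.

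*Step S5.* If the other instance has one level, its rate equals its load and already lies in $F$. Otherwise Lemma 4 applies to that instance. Either $F$ already contains its solution, or $F$ is free for it. In the latter case take $F^+=\overline{F(R',z')}$, which is admissible by Lemma 1(a). By Lemma 7, with the roles of the two instances exchanged, $F^+$ does not contain all the $R_j$ and $z_j$.

This completes the induction. Let $F$ be the final free field. By (P1)–(P3), it contains none of $\phi$, $R_j$, $t_j$, $P_j$. The average power $E$ is a polynomial in $\phi$ over $F(R)$, and the coefficient of $\phi$ is
$$\sum_j\frac{t_j}{R_j-1}=\sum_j\frac{t_j^2}{\ell_j-t_j}.$$
If this coefficient were zero, then
$$t_K^2=-(\ell_K-t_K)\sum_{j<K}\frac{t_j^2}{\ell_j-t_j}$$
would be an identity in the indeterminates $t_1,\dots,t_{K-1}$. Setting them all to zero gives $1=0$. Hence $E\notin F$.

Finally, let $\Delta$ be the difference between a quantity and one of the listed functions. We have shown that $\Delta$ has a nonzero Taylor series at almost every point. If such a point is a zero of $\Delta$, then some derivative of $\operatorname{Re}\Delta$ or $\operatorname{Im}\Delta$, possibly of order zero, vanishes there with nonzero gradient. These points lie on countably many smooth hypersurfaces. So the zero set of $\Delta$ has measure zero. ∎

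Theorem 1 also excludes case distinctions: countably many formulas together are exact only on a null set. The next theorem shows that neither numerical bound in Definition 2 can be relaxed.

**Theorem 2.** Consider an instance with $K\ge2$. Suppose that S3 is allowed $K$ unknowns, or that S4 is allowed $\nu$ arguments. Then, near almost every point of $U$, some formula contains all of $\phi$, $R_j$, $t_j$, $P_j$ and $E$.

*Proof.* By Lemma 1, almost every point has a neighborhood on which no $R_j$ equals $1$. There $R$ and $z$ are rational in $x,t_1,\dots,t_{K-1},\phi$, with nonvanishing denominators. So (4) gives a system of type S3 in the $K$ unknowns $t_1,\dots,t_{K-1},\phi$.

For the second case, each $R_j$ is an analytic function of the parameters. Near almost every point, the constant rank theorem expresses all the parameters as analytic functions of $\nu$ of them. So each $R_j$ is obtained by one step S4 with $\nu$ arguments.

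In both cases the remaining functions follow from (2) and (3) by S1 and S2. ∎

## V. Consequences for the Scheduler

We now give all packets the length $L$, as in [1], and assume that there are $N\ge2$ RT users. Let $E(S)$ denote the value (3) for the set $S$. All statements concern the slot-filling branch with a slack peak constraint.

**Corollary 1.** Let $\Gamma\ne\emptyset$ be the set of nonzero values that each user's gain can take. Allow formulas in $L$ built from S1, S2 and $W_0$ (as an instance of S3). The optimal powers have such a formula, for every scheduled set and every assignment of gains from $\Gamma$, if and only if $|\Gamma|=1$.

*Proof.* If $\Gamma=\{g\}$, the power is $(e^{|S|L/T}-1)/g$. Otherwise, schedule two users with different gains. This is an instance with $K=2$ that satisfies Condition 1, so Theorem 1 applies. ∎

For example, adding the single state $\gamma=2$ to the channel of [1] destroys the closed form. So does adding the state $1+\epsilon$, for any $\epsilon>0$.

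**Corollary 2.** Let the $N$ gains be independent variables, with $L$ and $T$ either fixed or variable.

(a) Smooth special functions of at most $p$ arguments, together with S1–S3, do not give the powers of any set of $p+2$ or more users. In particular, no finite library of smooth functions suffices for all $N$.

(b) If $|S|\ge2$, no formula gives $E(S)$ or the multiplier of $S$, even from the exact solutions for all other sets of users.

(c) The $2^N-N-1$ functions $E(S)$ with $|S|\ge2$ are algebraically independent over $\mathbb C(x)$.

*Proof.* Each nonempty set $S$ defines an instance satisfying Condition 2, with $K=|S|$ and $\nu\ge|S|-1$. This gives (a).

The ratio of two different coordinates identifies both of them. So a set with at least two users is equivalent to no other set, and (b) follows from S5.

If (c) failed, some $E(S)$ would be algebraic over $\mathbb C(x)$ and the remaining values. Take a formula for $S$ that produces those values by S5, S2 and S1. Then $E(S)$ would lie in the final free field in the proof of Theorem 1, which was shown there to be impossible. ∎

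Part (b) applies to Algorithm 1 of [3], which evaluates its candidate sets one at a time. The exact value of a slot-filling candidate with two or more users cannot be obtained by a formula from the searches made for the other candidates.

Now suppose that $S$ and $S\setminus\{i\}$ both fill the slot. By (1), including user $i$ is strictly better exactly when
$$Y_i>X\big(E(S)-E(S\setminus\{i\})\big).$$
For on-off fading the right-hand side is a difference of exponentials, as in [1, Theorem 2].

**Corollary 3.** Let $S$ contain at least two gain levels, and let $L$ or the gain levels be variable as in Condition 1 or 2. Then $E(S)-E(S\setminus\{i\})$ is not a quantity of any formula for $S$.

*Proof.* The set $S\setminus\{i\}$ has a smaller total load, so it is not equivalent to $S$. Its value is therefore available through S5. A formula for the difference would give one for $E(S)$, contrary to Theorem 1. ∎

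## VI. Conclusions

We showed that the closed-form policy of [1] extends to no channel with two distinct nonzero gains. When RT users with $K\ge2$ gain levels fill the slot below peak power, the optimal powers lie outside the class of Definition 2. They enter it once a rational differential system may have $K$ unknowns, or a special function may have as many arguments as the problem has independent parameters.

Some limits on the class are unavoidable. Contour integrals are excluded because Cauchy's formula represents any simple root of an analytic equation. Merely continuous special functions are excluded because, on a compact box, every continuous function is a superposition of univariate ones and addition [15]. The results do not prevent computing $\phi$ quickly to any prescribed accuracy, for example by bisection.
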